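\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}_\lambda}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Exact Noise Exponent for Declipping Gaussian Lowpass Signals with Continuous Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analog-to-digital converter clips any input that exceeds its dynamic range. For bandlimited signals of finite energy, neither clipping nor modulo folding loses information above the Nyquist rate. This fact says nothing about noise, or about signals that keep overloading the converter. In this paper, we determine how the error of the best declipping method decays with the noise. The input is a stationary Gaussian lowpass signal whose power spectrum is continuous, and positive inside the band. It is clipped, sampled above the Nyquist rate, and observed in white Gaussian noise of variance $\sigma^2$. We prove that the minimum mean-squared error is $\sigma^{2\min(1,\alpha)+o(1)}$ as $\sigma\to0$. The exponent $\alpha$ is given by one scalar equation, which involves the oversampling factor and the cumulant generating function of the number of clipped samples. It is positive exactly when the unclipped samples arrive faster than the Nyquist rate. For spectra that decrease with frequency, we show that a finite dynamic range, independent of the noise, gives an error of order $\sigma^2$. If the range is at most the root-mean-square amplitude, however, no fixed sampling rate gives this order, although modulo sampling attains it at every rate above Nyquist. A quadratic program on $O(\log^2(1/\sigma))$ samples attains the optimal exponent.
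\end{abstract}

\section{Introduction}
An analog-to-digital converter (ADC) is specified by its sampling rate, its dynamic range, and its noise level. The three interact. If the input is scaled to use the range well, then its peaks are clipped. If it is sampled above the Nyquist rate, then the clipped samples can be inferred from the others, but this inference amplifies the noise. A designer needs to know how much range and rate keep the reconstruction error at the level of the noise.

Restoration of clipped samples has a long history. Marks \cite{marks} interpolated finitely many lost samples of an oversampled signal, and Abel and Smith \cite{abel} added the inequalities that clipped samples satisfy. A Bayesian estimator for clipped Gaussian signals is derived in \cite{banelli}. Slepian's results \cite{slepian} imply that the noise gain of interpolation grows exponentially with the length of a lost block. The conditioning of related Fourier matrices is studied in \cite{demanet,shah}. These conditioning results concern a given finite pattern. Under clipping, the pattern is produced by the signal itself, and it comes in bursts.

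Alternatively, the signal can be processed before it is sampled, by a compander \cite{landau} or by a modulo operation \cite{bhandari}. Modulo samples can be unfolded by linear prediction \cite{ordentlich}, and for finite-energy signals this works at any rate above Nyquist \cite{romanov}. Romero and Shafkulovska \cite{romero} proved that unfolding is Lipschitz stable under an energy bound and unstable without one.

Azar, Mulleti, and Eldar \cite{azar} placed clipping, companding, and modulo in one class of operators, which are invertible inside the dynamic range and arbitrary outside it. They proved that a finite-energy bandlimited signal is identifiable above the Nyquist rate for every operator in the class. Their theorem cannot rank the operators, because its proof uses only the tails of the signal, where no overload occurs. Their experiments do rank them: the oversampling factor used is ten for clipping and two for modulo. Sharp stability constants for clipping and folding were later found by Abdalla et al. \cite{abdalla}, for a finite-dimensional vector measured along independent random directions. That model has no bursts.

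To our knowledge, the optimal error of declipping has not been determined for a bandlimited signal that persists in time. In particular, it has not been known whether the difficulty seen in \cite{azar} can be removed by a better algorithm or by a higher sampling rate.

In this paper, we answer these questions in the low-noise limit, for stationary Gaussian lowpass signals whose spectrum is continuous and positive inside the band. We find the exact exponent with which the minimum mean-squared error (MMSE) decays with the noise variance $\sigma^2$. There are three regimes. If the unclipped samples are not denser than the Nyquist rate, then the MMSE exceeds every positive power of $\sigma$ as $\sigma\to0$. Beyond this threshold, the MMSE is a fractional power of $\sigma^2$. Only beyond a second threshold is it proportional to $\sigma^2$. Hence, counting unclipped samples does not decide robustness. For decreasing spectra, we locate the second threshold asymptotically near the Nyquist rate. We also show that oversampling never reaches it when the dynamic range is at most the root-mean-square (RMS) amplitude.

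The lower bound comes from rare bursts of a particular shape. The main step is to show that no other pattern of clipped samples does more harm. As in \cite{azar}, we use the frequencies beyond the signal band. For each pattern we construct a highpass filter that vanishes on the clipped samples, and whose gain is controlled by how unlikely the pattern is. Adding zeros to control an entire function is a classical idea from the Beurling--Malliavin theory \cite{koosis}. We obtain the sharp constant from the identities of Boole and Stein--Weiss \cite{boole,steinweiss,laeng}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:theory} states the main results. An algorithm is given in Section~\ref{sec:algo}. Section~\ref{sec:modulo} compares clipping with modulo sampling, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

We write $f[n]=f(nT_s)$, where $T_s$ is the sampling interval. The discrete-time Fourier transform (DTFT) is a function of $\theta\in[-\pi,\pi]$. For a set $A$, $|A|$ is its cardinality or its length, and $\|h\|_A^2=\sum_{n\in A}h[n]^2$, with $\|h\|=\|h\|_{\Z}$. We use $u_+=\max(u,0)$, $\sinc(t)=\sin(\pi t)/(\pi t)$, and natural logarithms. Step functions have finitely many steps. The constants $c,C>0$ may depend on the model and on fixed auxiliary parameters, but not on $\sigma$ or on window lengths.

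\section{Problem Statement}
\label{sec:problem}
\subsection{Preliminaries}
We make the following assumptions on the signal and the operator.

(A1) The signal $f(t)$ is a real stationary Gaussian process with zero mean and unit variance. Its power spectral density $S_c(\omega)$ is continuous on $\R$, positive for $|\omega|<\omega_m$, and zero otherwise.

(A2) The operator is $\G(u)=g(\max(-\lambda,\min(u,\lambda)))$, where $\lambda>0$ and $g:[-\lambda,\lambda]\to[-\lambda,\lambda]$ is known. The difference quotients of $g$ lie between two positive constants $g_-$ and $g_+$.

Thus, $\lambda$ is measured in units of the RMS amplitude. Assumption (A1) includes raised-cosine spectra with any positive roll-off, but not the discontinuous ideal flat spectrum. Assumption (A2) describes the saturating operators of \cite{azar} with a bi-Lipschitz response inside the range. Examples are plain clipping and a saturating $\mu$-law compander.

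The oversampling factor and the vacant fraction of the spectrum are
\begin{equation}
\OF=\frac{\pi}{\omega_mT_s}>1,\qquad \beta=1-\frac1{\OF}.
\end{equation}
The samples have spectral density $S(\theta)=S_c(\theta/T_s)/T_s$, which is supported in $|\theta|\le\pi(1-\beta)$ and satisfies $\frac1{2\pi}\int S=1$. We put $S^*=\max S$.

\subsection{Problem Formulation}
The ADC produces
\begin{equation}
y[n]=\G(f[n])+\sigma v[n],\quad n\in\Z,
\label{eq:model}
\end{equation}
where the $v[n]$ are independent standard Gaussian variables, independent of $f$. The smallest error of any recovery method is
\begin{equation}
\mmse(\sigma)=\E\big(f[0]-\E[f[0]\mid y]\big)^2.
\label{eq:mmse}
\end{equation}
Without clipping, this error is of order $\sigma^2$. Our goal is to find its order with clipping, as $\sigma\to0$ with $\lambda$ and $\OF$ fixed.

\section{Theoretical Guarantees}
\label{sec:theory}
Let $b[n]=1$ if $|f[n]|\ge\lambda$ and $b[n]=0$ otherwise, and let $q=\E\, b[0]$ be the clipping probability. The bursts are described by
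\begin{equation}
\Lambda(s)=\lim_{N\to\infty}\frac1N\log\E\exp\Big(s\sum_{n=1}^Nb[n]\Big),\quad s\ge0.
\label{eq:Lambda}
\end{equation}

\begin{lem}[Clipping statistics]
\label{lem:ld}
Under (A1), the limit \eqref{eq:Lambda} exists and is continuous and nonincreasing in $\lambda$. It is convex in $s$, and $\Lambda(s)/s$ is nondecreasing, with limits $q$ at zero and $1$ at infinity. For every compactly supported step function $s(t)\ge0$,
\begin{equation}
\lim_{\ell\to\infty}\frac1\ell\log\E\, e^{\sum_ns(n/\ell)b[n]}=\int_{\R}\Lambda(s(t))\dd t.
\label{eq:local}
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:ld}.
\end{proof}

Let $\psi(t)=\arcosh(1/t)$ for $0<t\le1$ and $\psi(t)=0$ for $t>1$. For $a>0$, define
\begin{equation}
\Phi_\Lambda(a)=\frac1{\pi a}\int_0^1\Lambda\big(2a\psi(t)\big)\dd t.
\label{eq:Phi}
\end{equation}
Since $\int_0^1\psi=\pi/2$, this is a continuous nondecreasing function with limits $q$ and $1$. It is strictly increasing. Otherwise, $\Lambda(s)/s$ would be invariant under a dilation and hence constant, whereas $q<1$. If $q<\beta$, we define $\alpha$ as the unique solution of
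\begin{equation}
\Phi_\Lambda(\alpha)=1-\frac1{\OF}.
\label{eq:alpha}
\end{equation}
If $q\ge\beta$, we set $\alpha=0$. Hence, $\alpha>0$ if and only if $(1-q)\OF>1$. Our main result is the following.

\begin{thm}[Exact noise exponent]
\label{thm:main}
Assume (A1), (A2), and $\OF>1$. Then
\begin{equation}
\lim_{\sigma\to0}\frac{\log\mmse(\sigma)}{\log\sigma^2}=\min(1,\alpha).
\end{equation}
If $\alpha>1$, then $c\sigma^2\le\mmse(\sigma)\le C\sigma^2$ for $0<\sigma\le1$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

Equation \eqref{eq:alpha} has a simple interpretation. Consider a burst on $|n|\le\ell$ in which the local fraction of clipped samples is $\nu(n/\ell)$. To leading exponential order, it amplifies the noise by at least $\exp(\ell\int(\nu(t)-\beta)\psi(|t|)\dd t)$. By \eqref{eq:local}, the moment of order $2a$ of this gain behaves like $\exp(2\pi a\ell(\Phi_\Lambda(a)-\beta))$. It diverges with $\ell$ when $a>\alpha$. For $0<\alpha<1$, bursts of length proportional to $\log(1/\sigma)$ therefore account for the exponent of the MMSE.

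The exponent does not depend on $g$, so companding inside the range cannot improve it. We do not have a closed form for $\Lambda$, but elementary bounds on it give the following design rules. Put
\begin{equation}
\kappa(b)=\log\cot\frac{\pi b}4\quad(0<b\le1),\qquad\gamma=\frac{\omega_mS_c(0)}{\pi}.
\end{equation}
For a spectrum that decreases with $|\omega|$, we have $\gamma\ge1$, and $\gamma$ is close to one if the spectrum is nearly flat.

\begin{thm}[Required dynamic range]
\label{thm:range}
Fix a spectrum that satisfies (A1) and is nonincreasing in $|\omega|$.
\begin{enumerate}
\item For all $\lambda>0$ and $\OF>1$,
\begin{equation}
\alpha\le0.352+\frac{(\lambda+1)^2}{2\pi\gamma}.
\label{eq:cap}
\end{equation}
In particular, if $\lambda\le1$, then $\alpha<0.99$ at every sampling rate.
\item For fixed $\OF>1$ and $\lambda\to\infty$,
\[
\alpha\sim\frac{\lambda^2}{4\gamma\,\OF\,\kappa(\beta)}.
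\]
\item We have $\alpha>1$ whenever $\lambda>1$ and
\begin{equation}
\lambda^2-1-\log\lambda^2>4\gamma\,\OF\log(2/\beta).
\label{eq:suff}
\end{equation}
As $\OF\downarrow1$, the critical range $\lambda_c=\inf\{\lambda:\alpha>1\}$ satisfies $\lambda_c\sim2\sqrt{\gamma\log(1/\beta)}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

For example, if $\lambda=1$, then $0<\alpha<0.99$ for every $\OF\ge1.47$. The error vanishes with the noise, but $\mmse(\sigma)/\sigma^2$ diverges as a power of $1/\sigma$, however large the fixed rate is.

The third part is a positive result. If overloads are simply accepted as distortion, an error of order $\sigma^2$ requires $\lambda$ to grow like $\sqrt{\log(1/\sigma)}$. With declipping, a fixed $\lambda$ is enough at any given rate above Nyquist. Near that rate, the boundary $q=\beta$ lies at $\lambda\sim\sqrt{2\log(1/\beta)}$. Robust recovery therefore needs a range that is asymptotically $\sqrt{2\gamma}$ times larger, or about 3~dB for a nearly flat spectrum.

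\section{A Local Recovery Algorithm}
\label{sec:algo}
The conditional mean in \eqref{eq:mmse} uses all the samples and the exact spectrum. We next show that a short window and the bandwidth are enough. Following the consistency principle of \cite{abel}, we choose the bandlimited sequence of least energy that agrees with the data, here up to a tolerance.

Let $\mathcal N=\{-M,\dots,M\}$, and define the positive definite matrix
\[
\Pi[n,m]=\frac1{\OF}\sinc\Big(\frac{n-m}{\OF}\Big),\quad n,m\in\mathcal N.
\]
The least energy of a sequence that has its spectrum in the signal band and equals $\mathbf h$ on $\mathcal N$ is $\mathbf h^{\mathsf T}\Pi^{-1}\mathbf h$. Since $\G$ is monotone, consistency with each sample is an interval constraint. This gives the convex quadratic program in Algorithm~\ref{alg}. Other samples are recovered by sliding the window.

\begin{algorithm}[!t]
\caption{Local declipping}
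\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $y$, $\G$, $\OF$, and $\sigma<1$
\State $U=\log(1/\sigma)$, $M=\lceil U^2\rceil$
\State $J_n=\{u\in\R:|\G(u)-y[n]|\le\sigma U\}$ for $|n|\le M$
\State If some $J_n$ is empty, return $\hat f[0]=0$
\State Minimize $\mathbf h^{\mathsf T}\Pi^{-1}\mathbf h$ subject to $\mathbf h[n]\in J_n$, $|n|\le M$
\State \textbf{Output:} $\hat f[0]=\max(-U,\min(\mathbf h[0],U))$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimality of the algorithm]
\label{thm:algo}
Under the assumptions of Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg} satisfies $\E(\hat f[0]-f[0])^2=\sigma^{2\min(1,\alpha)+o(1)}$ as $\sigma\to0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:algo}.
\end{proof}

The algorithm is not told which samples are clipped, and it does not need an overload-free tail. The guarantee concerns the exact minimizer. We do not analyze finite-precision effects.

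\section{Comparison with Modulo Sampling}
\label{sec:modulo}
To compare the two operators in the same model, let $\mathcal M_\lambda$ denote reduction modulo $2\lambda$ to $[-\lambda,\lambda)$. The next statement combines the prediction idea of \cite{ordentlich,romanov} with the classical periodicity argument for finitely valued sequences with a spectral gap (see \cite{borichev}).

\begin{prop}
\label{prop:mod}
Assume (A1), and replace $\G$ in \eqref{eq:model} by $\mathcal M_\lambda$. Then $\mmse(\sigma)=O(\sigma^2)$ for every $\lambda>0$ and $\OF>1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:mod}.
\end{proof}

Now take a decreasing spectrum and $\lambda\le1$. Compare a modulo ADC at any fixed rate above Nyquist with a clipping ADC at any fixed higher rate. By Theorems~\ref{thm:main} and~\ref{thm:range}, the ratio of the clipping error to the modulo error diverges as a power of $1/\sigma$. In this setting, no algorithm removes the disadvantage of clipping.

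\section{Conclusion}
\label{sec:conc}
We determined the low-noise exponent of the optimal declipping error for stationary Gaussian lowpass signals whose spectrum is continuous and positive inside the band. A local convex program attains it. For decreasing spectra, a finite dynamic range keeps the error at the noise level, while oversampling cannot compensate for a range that is at most the RMS amplitude. Discontinuous and multiband spectra are not covered, and the subpolynomial factors in the error for $\alpha\le1$ remain open.

\appendices
\section{Proof of Lemma~\ref{lem:ld}}
\label{app:ld}
We approximate $f$ by a finite moving average, as in the large deviation theory of Gaussian processes \cite{dv}. For the standard facts on Gaussian measures used below, see \cite{bogachev}.

For finite $A\subset\Z$, the covariance matrix of $(f[n])_{n\in A}$ has trace $|A|$ and eigenvalues in $[0,S^*]$. Since $u\mapsto-\log(1-2\vartheta u)$ is convex and vanishes at zero,
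\begin{equation}
\E\,e^{\vartheta\|f\|_A^2}\le(1-2\vartheta S^*)^{-|A|/(2S^*)},\quad\vartheta<\frac1{2S^*}.
\label{eq:quad}
\end{equation}

Fix $\eta>0$ and $\bar s\ge1$, and consider $N$ consecutive indices. A centered Gaussian measure gives a ball no more mass than the centered ball of the same radius (Anderson's inequality). Together with \eqref{eq:quad} for $\vartheta=-\delta^{-2}$, this shows that $(f[n])_{n\in A}$ lies in a given cube of side $2\delta$ with probability at most
\[
\big[e\,(1+2S^*/\delta^2)^{-1/(2S^*)}\big]^{|A|}.
\]
There are $3^N$ choices of a subset with signs. Hence, for a small $\delta$ independent of $N$, the probability that at least $\eta N$ samples lie within $\delta$ of $\pm\lambda$ is at most $e^{-\bar sN}$.

Represent $f$ as white noise passed through a filter with response $\sqrt S$. Let $f_r$ be obtained by replacing this response with its Fej\'er mean of degree $r$. Since $\sqrt S$ is continuous, $f-f_r$ has spectral density at most $\epsilon_r^2$, where $\epsilon_r\to0$. By Chernoff's bound, the probability that $|f-f_r|>\delta$ at $\eta N$ or more indices is at most $2^{N/2}e^{-\eta N\delta^2/(4\epsilon_r^2)}$. This is at most $e^{-\bar sN}$ for large $r$.

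Let $b'[n]$ be the indicator of $|f_r[n]|\ge\lambda$, or that of $|f[n]|\ge\lambda'$ with $|\lambda'-\lambda|\le\delta$. Outside an event of probability $2e^{-\bar sN}$, the sequences $b$ and $b'$ differ in at most $2\eta N$ places. Thus, for weights $0\le s_n\le s\le\bar s$,
\begin{equation}
\big|\log\E e^{\sum s_nb[n]}-\log\E e^{\sum s_nb'[n]}\big|\le2\eta sN+\log3,
\label{eq:compare}
\end{equation}
because both expectations are at least one.

Blocks of $f_r$ that are more than $2r$ apart are independent. Its logarithmic moment generating functions are therefore additive over two adjacent blocks, up to an error $2r\bar s$. Subadditivity gives a limit $\Lambda_r$ in \eqref{eq:Lambda}, and then \eqref{eq:local}, for $f_r$. Since $\eta$ is arbitrary, \eqref{eq:compare} gives both limits for $f$, as well as continuity in $\lambda$. Monotonicity in $\lambda$, convexity, and $qs\le\Lambda(s)\le s$ follow from the definition and Jensen's inequality.

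H\"older's inequality over the residue classes modulo $2r+1$ gives
\[
\Lambda_r(s)\le\frac{\log\big(1+q_r(e^{(2r+1)s}-1)\big)}{2r+1},
\]
where $q_r=\PP(|f_r[0]|\ge\lambda)\to q$. Also, $\Lambda(s)\le\Lambda_r(s)+2\eta s$ for $s\le\bar s$. Hence, $\Lambda(s)/s\to q$ as $s\to0$.

For large $s$, we use a standard lower bound on persistence probabilities (cf. \cite{feldheim}). Choose $t_0>0$ with $P_0=\PP(\sup_{[0,t_0]}|f|\le1)>0$. Symmetric convex events are positively correlated under a centered Gaussian law \cite{royen}. Hence, $\PP(\sup_{[0,T]}|f|\le1)\ge P_0^{\lceil T/t_0\rceil}$.

Take a real bandlimited $\chi$ with $\chi\ge1$ on $[0,1]$ and $\int\chi^2\le1+\eta$. The spectrum of $\varphi(t)=(\lambda+1)\chi(t/T)$ shrinks to the origin as $T\to\infty$. Its squared Cameron--Martin norm is therefore
\[
\|\varphi\|_H^2=\frac1{2\pi}\int\frac{|\hat\varphi|^2}{S_c}\le(1+\eta+o(1))\frac{(\lambda+1)^2T}{S_c(0)}.
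\]
Shifting a symmetric event by $\varphi$ multiplies its probability by at least $e^{-\|\varphi\|_H^2/2}$. On the shifted event, all samples in $[0,T]$ are clipped. Letting $T\to\infty$ and $\eta\to0$, we obtain
\begin{equation}
\begin{split}
\Lambda(s)&\ge(s-p)_+,\\
p&=T_s\Big(\frac{\log(1/P_0)}{t_0}+\frac{(\lambda+1)^2}{2S_c(0)}\Big).
\end{split}
\label{eq:persist}
\end{equation}
In particular, $\Lambda(s)/s\to1$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}
\label{app:lower}
We first show that a burst can hide a bandlimited perturbation.

\begin{lem}
\label{lem:hide}
Let $0<b<1$ and $\ell>0$, let $B\subset\Z$ be finite, and let $m\in B$. Put
\[
\varepsilon=\exp\Big(\pi b\ell-\sum_{n\in B\setminus\{m\}}\psi(|n-m|/\ell)\Big).
\]
There is a real sequence $h$ with DTFT supported in $|\theta|\le\pi(1-b)$ such that $\|h\|\le1$, $\|h\|_B\ge1-\varepsilon$, and $\|h\|_{\Z\setminus B}\le\varepsilon$.
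\end{lem}
\begin{proof}
Let $P$ be the orthogonal projection onto the frequencies $|\theta|>\pi(1-b)$. Its principal submatrix $\Gamma$ indexed by $B$ is real and positive definite. The sequence $u=P\Gamma^{-1}\delta_m$ agrees on $B$ with the unit impulse $\delta_m$, and $\|u\|^2=\Gamma^{-1}[m,m]$. The numbers $(-1)^nu[m+n]$ are the samples of an entire function $F$ with $|F(z)|\le\|u\|e^{\pi b|\im z|}$.

Let $\Omega$ be the plane slit along $(-\infty,-\ell]\cup[\ell,\infty)$. Its Green function satisfies $G_\Omega(0,t)=\psi(|t|/\ell)$ for real $t$, as is seen from the map $\zeta\mapsto2\ell\zeta/(1+\zeta^2)$ of the unit disk onto $\Omega$. Consider
\[
\log|F(z)|-\pi b\re\sqrt{\ell^2-z^2}+\sum_nG_\Omega(z,n-m),
\]
where the sum is over $n\in B$ with $0<|n-m|<\ell$. This function is subharmonic in $\Omega$, because $F$ vanishes at the poles. It is bounded above, because $\re\sqrt{\ell^2-z^2}\ge|\im z|$. On the slits it is at most $\log\|u\|$. The maximum principle at $z=0$ gives $\|u\|\ge1/\varepsilon$.

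Hence, $\Gamma$ has an eigenvalue at most $\varepsilon^2$. A corresponding real unit eigenvector $x$, extended by zero, has $\|Px\|\le\varepsilon$. Take $h=x-Px$.
\end{proof}

Fix $a>\alpha$. We prove that $\mmse(\sigma)\ge\sigma^{2a}$ for small $\sigma$.

\emph{Step 1: Probability of a burst.} We have $\Phi_\Lambda(a)>\beta$. By continuity, there are $\lambda_1>\lambda$ and $\beta_1\in(\beta,1)$ with $\Phi_{\Lambda_1}(a)>\beta_1$, where $\Lambda_1$ corresponds to the level $\lambda_1$. We can then choose $\epsilon>0$ and a step function $s$, supported in $[-1,1]$, such that $0\le s(t)\le2a\psi(|t|+\epsilon)$ and
\[
4\eta:=\int\Lambda_1(s(t))\dd t-2\pi a\beta_1>0.
\]
We also require that $s$ is a positive constant on $[-\epsilon,\epsilon]$, and that $\Lambda_1$ is differentiable at its nonzero values. This is possible since such points are dense. Put
\[
Q=\int s\,\Lambda_1'(s)\dd t,\qquad Q_0=Q-2\pi a\beta_1-2\eta.
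\]
Convexity gives $Q\ge\int\Lambda_1(s)$, so $Q_0>0$. Let $\ell=2a\log(1/\sigma)/Q_0$ and $\mathcal N=\Z\cap[-\ell,\ell]$. Define
\[
B_1=\{n\in\mathcal N:|f[n]|\ge\lambda_1\},\quad X=\sum_{n\in B_1}s(n/\ell).
\]
Let $\mathcal A$ be the event that $|X-Q\ell|\le\eta\ell$ and that $B_1$ meets $[-\epsilon\ell,\epsilon\ell]$.

Tilt the law of $f$ by the density $e^X/\E e^X$. Apply \eqref{eq:local} with one positive step value slightly increased or decreased, and use Chernoff's bound. This shows that the fraction of that step occupied by $B_1$ converges, in tilted probability, to $\Lambda_1'(s)>0$. The tilted probability of $\mathcal A$ thus tends to one. Removing the tilt,
\begin{equation}
\PP(\mathcal A)\ge e^{-(Q_0-\eta)\ell-o(\ell)}\ge\sigma^{2a}e^{\eta\ell/2}.
\label{eq:PA}
\end{equation}

On $\mathcal A$, choose $m\in B_1$ with $|m|\le\epsilon\ell$. For $B_1\subset B\subset\mathcal N$ and large $\ell$,
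\[
\sum_{n\in B\setminus\{m\}}\psi\Big(\frac{|n-m|}\ell\Big)\ge\frac{X-\max s}{2a}\ge\pi\beta_1\ell+\log\frac1\sigma.
\]
Hence, Lemma~\ref{lem:hide} applies with $b=\beta_1$ and $\varepsilon\le\sigma$. For each set $B$ that can arise in this way, fix one resulting sequence $h_B$.

\emph{Step 2: A margin.} Split $(\lambda,\lambda_1)$ into $|\mathcal N|+1$ open intervals of equal length $4t$. Note that $t$ is of order $1/\ell$. At least one interval contains none of the values $|f[n]|$, $n\in\mathcal N$. Hence, some fixed interval has this property on an event $\mathcal A'\subset\mathcal A$ with $\PP(\mathcal A')\ge\PP(\mathcal A)/(|\mathcal N|+1)$. Let $\lambda_2$ be its midpoint, and put $B(f)=\{n\in\mathcal N:|f[n]|>\lambda_2\}$.

For $f\in\mathcal A'$, define $f^\sharp=f+th_{B(f)}$. The margin gives $B(f^\sharp)=B(f)$, and the two signals have the same clipped values on this set. For small $\sigma$, it follows that
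\begin{equation}
\|\G(f^\sharp)-\G(f)\|\le g_+t\sigma,\qquad\|f^\sharp-f\|_{\mathcal N}\ge t/2.
\label{eq:pair}
\end{equation}

\emph{Step 3: Two hypotheses.} Let $\mathcal R(f)$ be the expected squared error of the conditional mean, summed over $\mathcal N$, when the signal is $f$. By stationarity, $\E\mathcal R(f)=|\mathcal N|\,\mmse(\sigma)$. By \eqref{eq:pair}, the laws of $y$ under $f$ and $f^\sharp$ are within total variation $g_+t\le1/2$. Their common part has mass at least $1/2$, and the two squared errors of any estimate sum to at least $\frac12\|f^\sharp-f\|^2_{\mathcal N}$. Hence,
\[
\mathcal R(f)+\mathcal R(f^\sharp)\ge t^2/16.
\]

Since $S$ is bounded below on $|\theta|\le\pi(1-\beta_1)$, the Cameron--Martin norms satisfy $\|h_B\|_H\le C$. For every measurable $Y\ge0$, the Cameron--Martin formula reads
\[
\E Y(f)=\E\big[Y(f+th_B)\,e^{-t\xi_B-t^2\|h_B\|_H^2/2}\big],
\]
where $\xi_B$ is centered Gaussian with variance $\|h_B\|_H^2$. Let $\mathcal A''$ be the part of $\mathcal A'$ on which $|\xi_B|\le\ell$ for all $B$. The discarded probability is at most $2^{|\mathcal N|+1}e^{-c\ell^2}$, which is negligible compared with $\PP(\mathcal A')$. On $\mathcal A''$, the exponential factor is at least a constant.

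The sets $\{f\in\mathcal A'':B(f)=B\}+th_B$ are disjoint, because $B(f^\sharp)=B(f)$. Summing over $B$ gives $\E\mathcal R(f)\ge c\,\E[\mathcal R(f^\sharp)\mathbf 1_{\mathcal A''}]$. Consequently, $\E\mathcal R(f)\ge ct^2\PP(\mathcal A'')$, and \eqref{eq:PA} yields
\[
\mmse(\sigma)\ge c\,\ell^{-4}e^{\eta\ell/2}\sigma^{2a}\ge\sigma^{2a}.
\]

\emph{Step 4: The bound of order $\sigma^2$.} Write $f=f[0]\,r+f^\perp$, where $r\in\ell^2$ is the covariance sequence and $f^\perp$ is independent of $f[0]$. Reveal $f^\perp$ to the estimator. Any finite set of observations then has Fisher information at most $g_+^2\|r\|^2/\sigma^2$ about $f[0]$, and the prior has information one. The van Trees inequality \cite{gill} bounds the error below by the reciprocal of their sum. By martingale convergence, $\mmse(\sigma)\ge(1+g_+^2\|r\|^2/\sigma^2)^{-1}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}
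\label{app:upper}
We construct an entire function that vanishes on the clipped samples. The first lemma chooses the density of its zeros, and the second places them.

\begin{lem}
\label{lem:density}
Let $A\subset\R$ be a finite union of bounded intervals, and let $0<b\le1$. There is a function $\mu$ with $\mathbf 1_A\le\mu\le1$ almost everywhere and $\mu(t)=b+O(t^{-2})$ such that, for all $z\in\mathbb C$,
\begin{equation}
\int_{\R}\log|1-z/t|\,(\mu(t)-b)\dd t\le|A|\,\kappa(b).
\label{eq:density}
\end{equation}
\end{lem}
\begin{proof}
If $b=1$ or $|A|=0$, take $\mu=b$. Otherwise, put $k=\cos(\pi b/2)$, $k'=\sin(\pi b/2)$, and
\[
W(z)=\frac1{\pi\jj}\int_A\frac{\mathrm dt}{t-z},\quad\im z>0.
\]
This function takes values in the strip $0<\re W<1$, and its real part has boundary values $\mathbf 1_A$. The map $\zeta\mapsto\cos(\pi\zeta/2)$ sends the strip conformally onto the right half-plane slit along $[1,\infty)$. Multiplication by $k$ maps this domain into itself. Hence,
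\begin{equation}
\cos\frac{\pi w(z)}2=k\cos\frac{\pi W(z)}2
\label{eq:cos}
\end{equation}
defines an analytic function $w$ with values in the same strip. It has at most logarithmic singularities at the endpoints of $A$, and $w(z)=b+O(z^{-2})$ at infinity. Let $\mu=\re w$ on $\R$.

On the real line, write $r=\frac\pi2\im W$ and $\rho=\frac\pi2\im w$. By \eqref{eq:cos},
\begin{equation}
\begin{aligned}
&\mu=1,\quad\sinh\rho=k\sinh r&&\text{on }A,\\
&\cosh\rho=\max(1,k\cosh r)&&\text{off }A.
\end{aligned}
\label{eq:rho}
\end{equation}
The function $V(z)=\pi\im\int_\infty^z(w-b)$ is harmonic, is continuous up to the real line, and vanishes at infinity. The Schwarz formula $w(z)-b=\frac1{\pi\jj}\int\frac{\mu(t)-b}{t-z}\dd t$ shows that the left side of \eqref{eq:density} equals $V(z)-V(0)$ for $\im z\ge0$. On $\R$ we have $V'=2\rho$ and $V(\pm\infty)=0$, so the oscillation of $V$ is at most $\int|\rho|$. By the maximum principle and symmetry, it remains to show that $\int|\rho|=|A|\kappa(b)$.

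We use Boole's identity \cite{boole}: a real rational map of the upper half-plane into itself that is asymptotic to $z/c_1$, $c_1>0$, multiplies lengths by $c_1$ under inverse images. Since $e^{\jj\pi W}$ is a real rational function, $\Theta=\jj\cot(\pi W/2)$ is such a map, with $c_1=|A|/2$. It equals $\tanh r$ on $A$ and $\coth r$ off $A$. This gives the refined Stein--Weiss identities \cite{steinweiss,laeng}, for $u>0$:
\begin{align*}
|\{t\in A:|r|>u\}|&=|A|(1-\tanh u),\\
|\{t\notin A:|r|>u\}|&=|A|(\coth u-1).
\end{align*}
Combining them with \eqref{eq:rho},
\[
\frac{|\{|\rho|>u\}|}{|A|}=\frac{\cosh u}{\sqrt{\sinh^2u+k'^2}}-\frac{\sinh u}{\sqrt{\cosh^2u-k'^2}}.
\]
A primitive is $\arsinh(\sinh u/k')-\arcosh(\cosh u/k')$, which vanishes at infinity. The integral over $u>0$ is therefore $\arcosh(1/k')=\kappa(b)$.
\end{proof}

\begin{lem}
\label{lem:zeros}
Let $\nu:\R\to[0,1]$ be a compactly supported step function. Let $B\subset\Z$ be finite, with $\big||B\cap I|-\int_I\nu\big|\le D$ for every interval $I$, where $D\ge1$. Let $b:[0,1]\to(0,1]$ be a step function with integral $\bar b$. There is a real entire function $F$ that vanishes on $B\setminus\{0\}$, has $F(0)=1$, and satisfies
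\begin{equation}
\begin{split}
\log|F(z)|\le{}&\int_{\R}\int_0^{\nu(t)}\kappa(b(\tau))\dd\tau\dd t+\pi\bar b\,|\im z|\\
&+C_0D\log(2+|z|/D),
\end{split}
\label{eq:F}
\end{equation}
where $C_0$ is an absolute constant.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:density} to the set $\{\nu>\tau\}$ and the number $b(\tau)$, and average the resulting functions over $\tau\in[0,1]$. Only finitely many occur. The average $\mu$ satisfies $\nu\le\mu\le1$ and $\mu=\bar b+O(t^{-2})$. Moreover, $\int\log|1-z/t|(\mu-\bar b)\dd t$ is at most the double integral in \eqref{eq:F}.

As zeros, take $B\setminus\{0\}$ and, for each integer $i\ne0$, the point $t$ nearest the origin at which $\int_0^t(\mu-\nu)=i$. Repeated points are counted with multiplicity. Let $n(t)$ be their signed counting function, with $n(0)=0$. Then $\Delta(t)=n(t)-\int_0^t\mu$ satisfies $|\Delta(t)|\le2\min(D,|t|)$. In particular, $n(t)=\bar bt+O(1)$. The product of $1-z/t$ over the zeros with $|t|\le T$ thus converges, as $T\to\infty$, to an entire function $F$.

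We have $\int_0^\infty\log|1-z^2/t^2|\dd t=\pi|\im z|$. It therefore remains to bound $\int\log|1-z/t|\dd\Delta(t)$. For $|\im z|\ge D$, integration by parts bounds it by
\[
2\int_{\R}\frac{\min(D,|t|)\,|z|}{|t|\,|t-z|}\dd t.
\]
Split this integral at $|t|=|z|/2$ and $|t|=2|z|$. The three parts are at most $4D(1+\log(|z|/D))$, $4D\arsinh(2|z|/D)$, and $2D$. This proves \eqref{eq:F} for $|\im z|\ge D$. Since all zeros are real, $|F(z)|$ increases with $|\im z|$. The remaining case follows after enlarging $C_0$.
\end{proof}

We now choose $b(\tau)$ so that the double integral in \eqref{eq:F} is proportional to the large deviation cost of the pattern. The link is the identity $\int_0^1(\psi-u)_+=\int_u^\infty\mathrm dx/\cosh x=2\arctan e^{-u}$. It shows that, for $p\ge0$,
\begin{equation}
\Phi_{(\,\cdot\,-p)_+}(a)=\frac4\pi\arctan e^{-p/(2a)}=\kappa^{-1}\Big(\frac p{2a}\Big).
\label{eq:hinge}
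\end{equation}
Let $\mathcal B$ be the space of real sequences $h[n]=O(1+|n|)$ whose DTFT, as a distribution, is supported in $|\theta|\le\pi(1-\beta)$. Almost surely, $f\in\mathcal B$.

\begin{lem}
\label{lem:filter}
Let $0<a<\alpha$ and $k\ge1$. There are $\lambda_0\in(0,\lambda)$ and $R>0$ with the following property. For every large integer $L$, outside an event of probability at most $e^{-2aL}$, there is a sequence $\phi$ such that
\begin{enumerate}
\item $\phi[0]=1$ and $\sum_n\phi[n]h[n]=0$ for all $h\in\mathcal B$;
\item $\phi[n]=0$ if $0<|n|\le RL$ and $|f[n]|\ge\lambda_0$;
\item $|\phi[n]|\le e^L$ for $|n|\le RL$;
\item $|\phi[n]|\le e^{-kL}(RL/|n|)^{L/2}$ for $|n|>RL$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $a_1\in(a,\alpha)$ and $\epsilon>0$ with $a_1(1-\epsilon)>a$. Choose $\lambda_0<\lambda$ such that the corresponding function $\Lambda_0$ has $\Phi_{\Lambda_0}(a_1)<\beta$. Let $\bar\Lambda$ interpolate $\Lambda_0$ linearly on a finite set $\mathcal S$ of nodes that includes $0$, and continue it with slope one. By dominated convergence, the nodes can be chosen so that $\Phi_{\bar\Lambda}(a_1)<\beta$. Since $\bar\Lambda$ is convex, with slopes in $[0,1]$,
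\[
\bar\Lambda(s)=\int_0^1(s-\varsigma(\tau))_+\dd\tau
\]
for a nondecreasing step function $\varsigma$ with values in $\mathcal S$. Put $b(\tau)=\kappa^{-1}(\varsigma(\tau)/(2a_1))$. By \eqref{eq:hinge}, $\bar b=\Phi_{\bar\Lambda}(a_1)<\beta$. Evaluating the last display at $s=\varsigma(u)$ gives, for $0\le u\le1$,
\begin{equation}
2a_1\int_0^u\kappa(b(\tau))\dd\tau=\int_0^u\varsigma\le\max_{s\in\mathcal S}\big(su-\Lambda_0(s)\big).
\label{eq:legendre}
\end{equation}

Let $\zeta=(\beta-\bar b)/2$ and $R=e^{k+1}/(\pi\zeta)$. Put $m=\lceil\eta L\rceil$ and $D=2m$, where $\eta>0$ is so small that, for large $L$,
\[
C_0D\log(2+RL/D)\le\epsilon L,\qquad C_0D\le L/2.
\]
Cover $[-RL,RL]$ by a fixed number of blocks $[im,(i+1)m)$. Let $B$ be the set of indices in these blocks with $|f[n]|\ge\lambda_0$. Let $\nu$ equal the fraction $\nu_i$ of such indices on block $i$, and zero outside the blocks. The hypothesis of Lemma~\ref{lem:zeros} then holds. Put
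\[
Y=m\sum_i\max_{s\in\mathcal S}\big(s\nu_i-\Lambda_0(s)\big).
\]
Bound $e^Y$ by a sum over all assignments of nodes to blocks. The number of terms is fixed, and each has expectation $e^{o(L)}$ by \eqref{eq:local}. Hence, $Y\le2a_1(1-\epsilon)L$ outside an event of probability at most $e^{-2aL}$.

In that case, \eqref{eq:F} and \eqref{eq:legendre} give $|F(t)|\le e^L\max(1,|t|/(RL))^{L/2}$ on $\R$. Define
\[
\phi[n]=(-1)^nF(n)\sinc(\zeta n/L)^L.
\]
Properties 2--4 follow from the choice of $R$. The function $F(z)\sinc(\zeta z/L)^L$ is integrable on $\R$ and has exponential type at most $\pi(\bar b+\zeta)<\pi\beta$. By the Paley--Wiener theorem, the DTFT of $\phi$ vanishes in a neighborhood of the signal band. Choose an even filter $\chi$ with a smooth DTFT that is supported in this neighborhood and equals one near the band. Then $\chi*\phi=0$, and $\chi*h=h$ for $h\in\mathcal B$. Since $\sum|\phi[n]|(1+|n|)<\infty$, Fubini's theorem gives property 1.
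\end{proof}

The filter has small nonzero taps on distant clipped samples. We remove their effect by using such filters at all indices together.

\begin{lem}
\label{lem:sampling}
Let $0<a<\alpha$. There are $\lambda_0\in(0,\lambda)$ and a random variable $K$, with $\E K^{2a'}<\infty$ for all $0<a'<a$, such that almost surely
\begin{equation}
|h[0]|\le K\sup_{n:\,|f[n]|<\lambda_0}\frac{|h[n]|}{(1+|n|)^2}\quad\text{for all }h\in\mathcal B.
\label{eq:sampling}
\end{equation}
\end{lem}
\begin{proof}
For a large integer $L$, put $L_m=L+\lceil a^{-1}\log(1+|m|)\rceil$. Apply Lemma~\ref{lem:filter} with $k=1$ and parameter $L_m$ to $f[m+\cdot\,]$. Outside an event of probability $Ce^{-2aL}$, it gives a filter $\phi_m$ for every $m\in\Z$.

Let $\varepsilon$ be the supremum in \eqref{eq:sampling}. Put $r=3+1/a$ and $H=\sup_n|h[n]|/(1+|n|)^r$, which is finite. We have $h[m]=-\sum_{n\ne0}\phi_m[n]h[m+n]$. Split the sum at $|n|=RL_m$ and use $1+|m+n|\le(1+|m|)(1+|n|)$. This gives
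\begin{align*}
|h[m]|\le{}&C\varepsilon L_m^3e^{L_m}(1+|m|)^2\\
&+CHL_m^{r+1}e^{-L_m}(1+|m|)^r.
\end{align*}
Hence, $H\le C\varepsilon L^3e^L+H/2$ once $L$ exceeds a constant. Let $L^*$ be the least such $L$ for which none of the exceptional events occurs. Then $\PP(L^*>L)\le Ce^{-2aL}$, and $K=2C(L^*)^3e^{L^*}$ has the stated properties.
\end{proof}

We can now finish the proof. If $\alpha=0$, the bound $\mmse(\sigma)\le1$ is enough. Otherwise, let $0<a\le1$ with $a<\alpha$, and apply Lemma~\ref{lem:sampling} with an exponent between $a$ and $\alpha$.

Given $y$, draw a conditionally independent copy $(f',v')$ of $(f,v)$. Then $d=f-f'\in\mathcal B$ and $\mmse(\sigma)=\frac12\E d[0]^2$. Both pairs have the same Gaussian law, so
\[
Z=1+\sup_n\frac{|f[n]|+|f'[n]|+|v[n]|+|v'[n]|}{1+|n|}
\]
has finite moments of all orders. The pairs produce the same data. Hence, if $|f[n]|<\lambda_0$,
\begin{align*}
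g_-\min(|d[n]|,\lambda-\lambda_0)&\le|\G(f[n])-\G(f'[n])|\\
&\le\sigma Z(1+|n|).
\end{align*}
Since $|d[n]|\le Z(1+|n|)$ for all $n$, we get $|d[n]|\le C\sigma Z^2(1+|n|)^2$ at these indices. By \eqref{eq:sampling},
\[
d[0]^2\le Z^4\min(1,C\sigma K)^2\le Z^4(C\sigma K)^{2a}.
\]
H\"older's inequality gives $\mmse(\sigma)\le C\sigma^{2a}$. When $\alpha>1$, we may take $a=1$. Together with Appendix~\ref{app:lower}, this proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:range}}
\label{app:range}
A nonincreasing spectrum is a mixture of flat spectra of bandwidth at most $\omega_m$. Hence, the derivative of $f$ has variance at most $\omega_m^2/3$. By Rice's formula \cite{cramer}, $f$ leaves $[-1,1]$ at a mean rate of at most $\omega_me^{-1/2}/(\pi\sqrt3)$. With $t_0=3/\omega_m$ in \eqref{eq:persist},
\[
P_0\ge\PP(|f(0)|<1)-\frac{\sqrt3}\pi e^{-1/2}>0.348.
\]
Since $\log(1/0.348)<3\cdot0.352$,
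\[
p\le\frac\pi{\OF}\Big(0.352+\frac{(\lambda+1)^2}{2\pi\gamma}\Big).
\]
Equations \eqref{eq:alpha}, \eqref{eq:persist}, and \eqref{eq:hinge} give
\begin{equation}
\alpha\le\frac p{2\kappa(\beta)}.
\label{eq:alphaup}
\end{equation}
As $\kappa(1)=0$ and $\kappa'\le-\pi/2$, we have $2\kappa(\beta)\ge\pi/\OF$. This proves \eqref{eq:cap}. The first part follows from $0.352+2/\pi<0.99$.

For the other direction, let $\lambda>1$ and note that $S^*=\gamma\,\OF$. Use \eqref{eq:quad} with $2\vartheta S^*=1-\lambda^{-2}$. The probability that all samples in $A$ are clipped is then at most $e^{-p'|A|}$, where
\[
p'=\frac{\lambda^2-1-\log\lambda^2}{2\gamma\,\OF}.
\]
Expanding $\prod_n(1+(e^s-1)b[n])$, we obtain
\begin{equation}
\Lambda(s)\le\log(1+e^{s-p'})\le(s-p')_++\log2.
\label{eq:Lup}
\end{equation}
Fix $\epsilon\in(0,1)$ and put $a=(1-\epsilon)p'/(2\kappa(\beta))$. For large $\lambda$,
\[
\Phi_\Lambda(a)\le\kappa^{-1}\Big(\frac{\kappa(\beta)}{1-\epsilon}\Big)+\frac{\log2}{\pi a}<\beta,
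\]
so $\alpha>a$. With \eqref{eq:alphaup}, this proves the second part.

Finally, $e^{\psi(t)}\le2/t$ on $(0,1]$, and \eqref{eq:Lup} gives
\[
\Phi_\Lambda(1)\le\frac1\pi\int_0^\infty\log\Big(1+\frac{4e^{-p'}}{t^2}\Big)\dd t=2e^{-p'/2}.
\]
This is less than $\beta$ under \eqref{eq:suff}. Hence, $\lambda_c^2\le(4+o(1))\gamma\log(1/\beta)$ as $\OF\downarrow1$. Conversely, $\alpha>1$ requires $p>2\kappa(\beta)\sim2\log(1/\beta)$, which gives the matching lower bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:algo}}
\label{app:algo}
The lower bound follows from Theorem~\ref{thm:main}. The mean-squared error is always $O(U^2)$, which settles the case $\alpha=0$. Otherwise, fix $a\in(0,\alpha)$ and $\epsilon\in(0,1)$.

The covariance matrix $\Sigma$ of $\mathbf f=(f[n])_{n\in\mathcal N}$ satisfies $\Sigma\preceq S^*\Pi$. Hence, $\mathbf f^{\mathsf T}\Pi^{-1}\mathbf f$ is at most $S^*$ times a chi-squared variable with $2M+1$ degrees of freedom. Outside an event of probability $e^{-cU^2}$, we have $\mathbf f^{\mathsf T}\Pi^{-1}\mathbf f\le CU^2$, $|f[0]|\le U$, and $|v[n]|\le U$ on $\mathcal N$. The excluded event contributes $o(\sigma^2)$ to the error, and we work on its complement.

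There, $\mathbf f$ is feasible and the error is at most $2U$. Let $d$ be the difference of the least-energy bandlimited extensions of the minimizer and of $\mathbf f$. Then $d\in\mathcal B$ and $\|d\|\le CU$. Take $\lambda_0$ and $R$ from Lemma~\ref{lem:filter} with $k=1/\epsilon$. For small $\sigma$, feasibility gives $|d[n]|\le2\sigma U/g_-$ at all $n\in\mathcal N$ with $|f[n]|<\lambda_0$.

For each integer $L\in[\epsilon U,U]$, we have $RL\le M$ and $e^{-kL}\le\sigma$. Hence, except with probability $e^{-2aL}$,
\[
|\hat f[0]-f[0]|\le|d[0]|\le CU^2\sigma e^L.
\]
For the largest $L$, the right side exceeds $2U$. Summing over $L$ gives a mean-squared error of at most $CU^5(\sigma^{2-2\epsilon}+\sigma^{2a})$. Since $\epsilon$ and $a$ are arbitrary, the theorem follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:mod}}
\label{app:mod}
Let $(f',v')$ be a conditionally independent copy of $(f,v)$ given the data. Put $u=f+\sigma v$ and $u'=f'+\sigma v'$. Then $z=(u-u')/(2\lambda)$ is integer valued. Let $U=\log(1/\sigma)$.

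By Runge's theorem and symmetry, there is a real polynomial with constant term one and modulus at most $1/2$ on the arc $\{e^{\jj\theta}:|\theta|\le\pi(1-\beta)\}$. Raise it to the power $\lceil cU\rceil$ with a small $c$. This gives a causal filter $\chi$ of length $O(U)$, with $\chi[0]=1$, such that $\chi*u$ has standard deviation at most $\sigma^{c'}$ for some $c'>0$.

Put $T=\lceil e^{U^2}\rceil$ and $N=\lceil\sigma^{-2}\rceil$. Consider $u[n]$ and $(\chi*u)[n]$ for $|n|\le T$, the averages $N^{-1}\sum_{i=0}^{N-1}u[i\tau]$ for $1\le\tau\le T$, and the same quantities for $u'$. Each is centered Gaussian, and the averages have variance at most $(S^*+\sigma^2)/N$. Outside an event of probability $CTe^{-U^4/2}$, all of them lie within $U^2$ standard deviations of zero.

In that case, $|\chi*z|<1/2$ and $|z|\le CU^2$ on $[-T,T]$. Each $z[n]$ is thus obtained by rounding a fixed combination of the preceding $O(U)$ values. This recursion visits at most $e^{O(U\log U)}$ states. Hence, $z$ is periodic on $[0,T]$, with a period $\tau$ such that $N\tau\le T$. Averaging over the multiples of $\tau$ gives $|z[0]|\le C\sigma U^2<1$. So $z[0]=0$ and $f[0]-f'[0]=\sigma(v'[0]-v[0])$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(\sigma^2)$. Therefore, $\mmse(\sigma)=\frac12\E(f[0]-f'[0])^2=O(\sigma^2)$. \hfill$\square$

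\end{document}
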